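# The Minimax Price of Discarding Incomplete Cases in Sparse Additive Models with Missing Response at Random

Claude

*Autonomous unpublished manuscript*

**Abstract** When responses are missing at random and the regression model is correct, the incomplete cases are usually regarded as useless. We determine their value for estimating a bounded additive regression function in population $L_2$ risk. The model has Gaussian errors and $s$ active components of smoothness $\alpha>1/2$ among $p\ge\max(n,s^6)$. The covariates have bounded marginal densities and are weakly dependent among the respondents. Positivity is replaced by a bound $k\le s$ on the imbalance between respondents and nonrespondents. Under a polynomial growth condition on $s$ and $\log p$, the minimax rate over all complete-case estimators is
$$ks\Big\{(kn)^{-\frac{2\alpha}{2\alpha+1}}+\big(\sqrt{\log p}/n\big)^{\frac{4\alpha}{4\alpha+1}}+\frac{\log p}{n}\Big\},$$
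whereas imputation attains the full-data rate $s\{n^{-2\alpha/(2\alpha+1)}+n^{-1}\log p\}$. In this regime, complete-case analysis is rate optimal exactly when $k$ stays bounded. In a range of larger $s=k$, imputation is uniformly consistent and no complete-case estimator is. We also prove a lower bound for complete-case variable selection. The univariate margins of the incomplete cases suffice when the nonrespondents' covariates are weakly dependent as well.

**Keywords:** Additive model, missing data, complete-case analysis, marginal imputation, variable selection, minimax rate.

## 1 Introduction

Let $(X_i,r_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,r,Y)$, where $X\in[0,1]^p$ and
$$Y=m(X)+\varepsilon,\qquad m(x)=\mu+\sum_{l=1}^p m_l(x_l).\tag{1}$$
The response is observed only when $r=1$. The error is $N(0,\sigma^2)$ and independent of $(X,r)$, so the response is missing at random. The mechanism $\pi(x)=\mathbb P(r=1\mid X=x)$ is unknown and may vanish. We write $P$ for the law of $X$, and $P_1,P_0$ for its laws given $r=1$ and $r=0$. For a measure $Q$, put $Qf=\int f\,dQ$.

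The components of an additive function are always centered by $\int_0^1f_l=0$. Let $\mathcal F$ be the class of additive functions with at most $s$ nonzero components, Hölder norms $\|m_l\|_{C^\alpha}\le1$, and $\|m\|_\infty\le1$. The risk of an estimator is $\mathbb E\,P(\hat m-m)^2$, its excess prediction error in the sampled population.

Wu, Zhang and Li [1] proposed imputing the estimating equations of (1) by univariate kernel regressions, and reported simulations in which this beats the complete-case fit. Existing theory points the other way. The incomplete cases do not enter the likelihood for $m$ (Little [2]). Efromovich [3] showed that complete-case estimation is sharp minimax in nonparametric regression, and Müller and Schick [4] showed that it preserves semiparametric efficiency. Ge et al. [5] proved that maximum likelihood on the labeled sample alone is minimax for regular parametric models under covariate shift.

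Unlabeled covariates are known to improve on particular estimators. Lei, Hu and Lee [6] separate a minimax linear estimator from ridge regression, and Tripuraneni and Mackey [7] improve on ridge regression and the Lasso at a given test point. These comparisons leave open whether another complete-case estimator would do equally well.

We answer this question for model (1). Strict positivity is very restrictive when there are many covariates (D'Amour et al. [8]), so we use an imbalance index $k$ instead. In the basic design class $\mathcal P_k^\circ$, the covariates are weakly dependent within each response group, and the univariate margins satisfy $\sum_l\chi^2(P_{0l}\|P_{1l})\le k-1$. A larger class $\mathcal P_k$ also lets the groups differ in their dependence. Under a growth condition, we find the minimax rates on both classes for full data, observed data and complete cases. Our lower bound covers every complete-case estimator, additive or not.

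The mechanism is that the small biases of many fitted components can share a sign among the nonrespondents. A complete-case estimator cannot tell in which direction this happens, so it must reduce its bias in all directions. The incomplete cases reveal the few directions that matter. This is related to the omitted-confounder problem of Belloni, Chernozhukov and Hansen [9], and to the bias–variance lower bounds of Derumigny and Schmidt-Hieber [10].

Section 2 gives the estimators and theorems, Section 3 evaluates the rates, and Section 4 states the limitations. The conditions and proofs are in the Appendix.

## 2 Methodology and Asymptotic Properties

Put $L=\log p$ and
$$\lambda^2=n^{-\frac{2\alpha}{2\alpha+1}}+\frac Ln,\qquad R=s\lambda^2,\qquad \tau^2=\Big(\frac{\sqrt L}{n}\Big)^{\frac{4\alpha}{4\alpha+1}}+\frac Ln,\qquad \gamma^2=(kn)^{-\frac{2\alpha}{2\alpha+1}}+\tau^2 .$$
Here $R$ is the familiar rate for sparse additive models [11], and $\tau$ is a detection rate for one component among $p$ (compare [12]).

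### 2.1 Estimation

Let $I_1$ and $I_0$ index the respondents and nonrespondents. Their sizes are $n_1,n_0$ and their empirical covariate laws are $\hat P_1,\hat P_0$. For additive $f$, define
$$\Omega(f)=\sum_l\big(\|f_l\|_2+\lambda\|f_l\|_{C^\alpha}\big),$$
where $\|\cdot\|_2$ is the norm of $L_2[0,1]$. We start from a doubly penalized complete-case fit of the type studied in [11, 13]:
$$\tilde m\in\arg\min_{f\text{ additive},\ \|f\|_\infty\le1}\ \frac1{n_1}\sum_{i\in I_1}\{Y_i-f(X_i)\}^2+A_1\lambda\,\Omega(f).\tag{2}$$
With high probability its error lies in the symmetric convex set
$$\mathcal D=\{h\text{ additive}:\ \|h\|_\infty\le2,\ \ \Omega(h)\le A_2s\lambda,\ \ \hat P_1h^2\le A_2R\}.$$
We impute residuals and fit a correction in $\mathcal D$. The choice of weights follows the ideas of residual balancing [14, 15] and minimax linear estimation [6].

*Marginal imputation* (MI). Choose $w$ to minimize
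$$\Phi^\circ(w)=\sup_{h\in\mathcal D}\Big\{\hat P_0h-\sum_{i\in I_1}w_ih(X_i)\Big\}^2+\sum_{i\in I_1}w_i^2 .$$
With $\hat e=\sum_iw_i\{Y_i-\tilde m(X_i)\}$, set
$$\hat m^{(\rm MI)}=\tilde m+\hat h,\qquad \hat h\in\arg\min_{h\in\mathcal D}|\hat P_0h-\hat e|.\tag{3}$$
All these problems are convex. Since $h$ is additive, the incomplete cases enter only through their $p$ univariate empirical distributions.

*Joint imputation* (JI). Let $H(z)=z^2$ for $|z|\le1$ and $H(z)=2|z|-1$ otherwise. Choose the matrix $W$ to minimize
$$\Phi(W)=\sup_{h\in\mathcal D}\frac1{n_0}\sum_{j\in I_0}H\Big(h(X_j)-\sum_{i\in I_1}W_{ji}h(X_i)\Big)+\frac1{n_0}\sum_{j,i}W_{ji}^2 .$$
With $\hat e_j=\sum_iW_{ji}\{Y_i-\tilde m(X_i)\}$, set
$$\hat m^{(\rm JI)}=\tilde m+\hat h,\qquad \hat h\in\arg\min_{h\in\mathcal D}\sum_{j\in I_0}H\big(h(X_j)-\hat e_j\big).\tag{4}$$

### 2.2 Variable Selection

Adding the constraint $\tilde m+h\in\mathcal F$ to (3) and (4) defines $\hat m^{(\rm MIVS)}$ and $\hat m^{(\rm JIVS)}$. Each selects at most $s$ variables. An estimator is set to zero if its constraints are infeasible or if $n_0n_1=0$.

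### 2.3 Asymptotic Properties

For a design class $\mathcal P$, consider the minimax risk over $\mathcal F\times\mathcal P$. We denote it by

- $\mathcal R_{\rm full}(\mathcal P)$ when the estimator sees all $(X_i,r_i,Y_i)$;
- $\mathcal R_{\rm obs}(\mathcal P)$ when it sees all $(X_i,r_i,r_iY_i)$;
- $\mathcal R_{\rm cc}(\mathcal P)$ when it sees only the $(r_i,r_iX_i,r_iY_i)$.

The class $\mathcal P_k$ is defined by conditions (A1)–(A3) of the Appendix. Its subclass $\mathcal P_k^\circ$ is defined by (A1), (A2) and (A3°). Constants depend only on $\alpha$, $\sigma$ and the constant $b$ in these conditions, and $n$ is sufficiently large.

**Theorem 1.** Under (A4), the estimators JI and JIVS satisfy
$$\mathbb E\,P(\hat m-m)^2\le C(R+kLR^2)$$
uniformly over $\mathcal F\times\mathcal P_k$. The estimators MI and MIVS satisfy the same bound over $\mathcal F\times\mathcal P_k^\circ$.

The next theorem limits what can be done without the incomplete cases.

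**Theorem 2.** Under (A4), the following hold, even if $P_1$ is known to be uniform and $\mathbb P(r=1)=1/2$.

(i) $\mathcal R_{\rm cc}(\mathcal P_k^\circ)\ge c\,ks\min(\gamma^2,s^{-2})$.

(ii) If the active set is known, (i) holds with $(kn)^{-2\alpha/(2\alpha+1)}$ in place of $\gamma^2$. If $m$ is restricted to be linear and $\pi$ to be linear logistic, (i) holds with $L/n$ in place of $\gamma^2$.

(iii) Over $\mathcal P_k$, the bound in (i) persists when the estimator is also given the exact univariate margins of $P_0$.

(iv) Every complete-case selection rule $\hat S$ with $|\hat S|\le p^{1/4}$ satisfies
$$\sup_{\mathcal F\times\mathcal P_k^\circ}\mathbb E\inf_fP(f-m)^2\ge c\,ks\min(\tau^2,s^{-2}),$$
where the infimum is over all measurable functions of the selected variables.

Under a growth condition the rates are exact.

**Theorem 3.** Suppose that (A4) holds and that
$$s^2L\,\{n^{2/(4\alpha+1)}+L\}\le c_0n\tag{5}$$
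for a sufficiently small constant $c_0$. Then, for both $\mathcal P=\mathcal P_k$ and $\mathcal P=\mathcal P_k^\circ$,
$$\mathcal R_{\rm full}(\mathcal P)\asymp\mathcal R_{\rm obs}(\mathcal P)\asymp s\lambda^2,\qquad \mathcal R_{\rm cc}(\mathcal P)\asymp ks\gamma^2 .$$

**Remark 1.** Under (5), the price of discarding the incomplete cases is of order $k\gamma^2/\lambda^2$. It is always at least of order $k^{1/(2\alpha+1)}$, and it is of order $k$ when $L\ge n^{1/(2\alpha+1)}$. It is bounded if and only if $k$ is bounded.

**Remark 2.** Let $p=n^6$ and $k=s=\lfloor n^\nu\rfloor$, where
$$\frac{2\alpha}{4\alpha+1}\le\nu<\frac{4\alpha}{3(2\alpha+1)}.$$
This interval is nonempty for every $\alpha>1/2$. Here $s\tau\ge c$ and $R+kLR^2\to0$. By Theorems 1 and 2, imputation is uniformly consistent, while no complete-case estimator is.

**Remark 3.** Interchanging sums shows that the two unthresholded imputed equations of [1] are weighted least squares equations on the complete cases, with weights free of the responses. If $m$ lies in the spline space, the Gauss–Markov theorem rules out any gain from them. The gain above comes from removing regularization bias. Theorem 1 nevertheless confirms, on $\mathcal P_k^\circ$, the idea in [1] that univariate information is enough. Theorem 2(iii) shows a limit to that idea.

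### 2.4 Tuning Parameters

The constant $A_1$, and then $A_2$, is taken sufficiently large in terms of $(\alpha,\sigma,b)$. The imputation estimators use $s$ and $\alpha$. They require no knowledge of $k$, $\pi$ or the covariate law.

## 3 Numerical Illustration

Table 1 evaluates the theorems for $\alpha=2$, $p=n^3$ and $k=s$. No simulation is involved. The first two rows satisfy (5), so their observed-data rates are also the full-data rates.

**Table 1.** Orders of the minimax risks.

| $s$ | With incomplete cases | Complete cases only |
|---|---|---|
| bounded | $n^{-4/5}$ | $n^{-4/5}$ |
| $\lfloor n^{1/3}\rfloor$ | $n^{-7/15}$ | $n^{-2/9}(\log n)^{4/9}$ |
| $\lfloor n^{1/2}\rfloor$ | $O(n^{-1/10}\log n)$ | $1$ |

## 4 Concluding Remark

Cases that contribute nothing to the likelihood for $m$ can change the minimax exponent. By Theorem 2(iv), the loss can already occur when the variables are selected, and then no refitting repairs it.

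The gain concerns the population risk and requires growing imbalance. We claim no gain for exact support recovery or under strict positivity. Outside (5), we do not know whether the term $kLR^2$ is sharp. We also make no claim about running time: JI contains a nonconcave maximization, and the selection versions search over subsets.

## Appendix

The letters $c,C$ denote positive constants whose values may change. Fix $b\ge4$. In the conditions below, $f$ ranges over all bounded measurable additive functions.

**(A1)** $1/b\le\mathbb P(r=1)\le1-1/b$. The univariate margins $P_{1l}$ have densities in $[1/b,b]$, and the margins $P_{0l}$ have densities at most $b$.

**(A2)** $b^{-1}\sum_l\mathrm{Var}_{P_1}f_l\le\mathrm{Var}_{P_1}f\le b\sum_l\mathrm{Var}_{P_1}f_l$.

**(A3)** There is a kernel $K\in L_2(P_0\otimes P_1)$ with $\|K\|^2\le bk$ such that $P_0(f-Kf)^2\le bP_1f^2$, where $Kf(x')=\int K(x',x)f(x)\,dP_1(x)$.

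**(A3°)** $\mathrm{Var}_{P_0}f\le b\,\mathrm{Var}_{P_1}f$, and $\sum_l\chi^2(P_{0l}\|P_{1l})\le k-1$.

**(A4)** $\alpha>1/2$ and $\sigma>0$ are fixed, $1\le k\le s$, $p\ge\max(n,s^6)$, and $R\le1$.

Condition (A2) holds for Gaussian copulas whose correlation matrices have spectrum in $[1/b,b]$; see [16]. Strict positivity in the form $dP_0/dP_1\le b$ gives (A3) with $K=0$ and $k=1$.

Under (A2) and (A3°), the Cauchy–Schwarz inequality gives $(P_0f-P_1f)^2\le b(k-1)\mathrm{Var}_{P_1}f$, and hence $(P_0f)^2\le bkP_1f^2$. By the Riesz theorem there is a function $u_0$ with
$$P_0f=P_1(u_0f),\qquad P_1u_0^2\le bk.\tag{6}$$
Thus (A3) holds with $K(x',x)=u_0(x)$, and $\mathcal P_k^\circ\subset\mathcal P_k$. Conditions (A1)–(A3) also imply
$$P_0f^2+Pf^2\le CkP_1f^2,\qquad \sum_l\|f_l\|_2^2\le b^2P_1f^2.\tag{7}$$

Suppose that $Z_1,\dots,Z_T$ are centered Gaussian vectors whose covariances have trace at most $v_1$ and operator norm at most $v_2$. Gaussian concentration gives
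$$\mathbb P\big(|Z_j|>\sqrt{v_1}+\sqrt{2v_2x}\big)\le e^{-x},\qquad \mathbb E\max_j|Z_j|^2\le C(v_1+v_2\log T).\tag{8}$$

Let $V_J$ be the piecewise polynomials of degree at most $\lceil\alpha\rceil-1$ on $J$ equal cells of $[0,1]$. Let $\Psi_J$ be its cellwise orthonormal Legendre basis and $\Pi_J$ the orthogonal projection onto it. Then
$$|\Psi_J(x)|^2\le CJ,\qquad \|h-\Pi_Jh\|_\infty\le CJ^{-\alpha}\|h\|_{C^\alpha}.$$

In all upper bounds we condition on the indicators and assume $n_0,n_1\ge n/(2b)$, which fails with exponentially small probability. The estimators are bounded, so events of probability $C/n$ add at most $CR$ to the risk.

**Lemma 1.** Let $X_1,\dots,X_N$ be independent with law $Q$ and empirical law $\hat Q$, where $n/(2b)\le N\le n$ and the marginal densities of $Q$ are at most $b$. Let $g_i$ be independent standard normal variables. For $u\in L_2(Q)$, let $\Lambda_u$ be the least number such that
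$$\Big|N^{-1}\sum_ig_iu(X_i)f(X_i)\Big|\le\Lambda_u\{\Omega(f)+|Qf|\}$$
for all additive $f$ with $\Omega(f)<\infty$. Then:

(a) $\mathbb E\Lambda_u^2\le CL\lambda^2Qu^2$.

(b) For $u\equiv1$, $\mathbb E\Lambda_1^2\le C\lambda^2$ and $\mathbb P(\Lambda_1>C\lambda)\le C/n$.

(c) For fixed $A$, with probability at least $1-C/n$,
$$|\hat Qf^2-Qf^2|\le\tfrac12Qf^2+C_AR$$
for all additive $f$ with $\|f\|_\infty\le2$ and $\Omega(f)\le A\{(sQf^2)^{1/2}+s\lambda\}$.

*Proof.* Take $J=\lceil\lambda^{-1/\alpha}\rceil$, so that $J\le2n\lambda^2$ and $JL\le2n$. Put $J_t=2^tJ$ and
$$Z_{lt}=N^{-1}\sum_ig_iu(X_i)\Psi_{J_t}(X_{il}).$$
A univariate $h$ has the uniformly convergent expansion $\Pi_Jh+\sum_{t\ge1}(\Pi_{J_t}-\Pi_{J_{t-1}})h$. The $t$th term has $L_2$ norm at most $C2^{-t\alpha}\lambda\|h\|_{C^\alpha}$. Apply this to each term of $f=Qf+\sum_l(f_l-Qf_l)$, and use $|Qf_l|\le\sqrt b\|f_l\|_2$. We obtain
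$$\Lambda_u\le C\sum_{t\ge0}2^{-t\alpha}\max_l|Z_{lt}|.$$
Given the covariates, the covariance of $Z_{lt}$ has trace at most $C2^t\lambda^2\hat Qu^2$. Since $\alpha>1/2$, (8) and Minkowski's inequality give $\mathbb E(\Lambda_u^2\mid X)\le CL\lambda^2\hat Qu^2$. This proves (a).

By Bernstein's inequality and $JL\le2n$, with probability at least $1-1/p$ each of the $pJ$ coarsest cells contains at most $CN/J$ observations. For $u\equiv1$, the covariance of $Z_{lt}$ is block diagonal, and on this event its norm is at most $C2^t/n$. Then (8) gives $\mathbb E(\Lambda_1^2\mid X)\le C\lambda^2$. The complementary event contributes at most $CL\lambda^2/p$. Taking $x=3L+t$ in (8), with a union bound over $l$ and $t$, gives the tail bound in (b).

For (c) we use Theorem 14.1 of [17], which states the following. If a star-shaped class is bounded by 2 and its Rademacher complexity on $\{Qf^2\le t^2\}$ is at most $t^2/2$, then $|\hat Qf^2-Qf^2|\le(Qf^2+t^2)/2$ on the class, with probability at least $1-Ce^{-cNt^2}$. Our class is star-shaped. By (b), its complexity is at most $C_A(t\sqrt R+R)$. Take $t^2$ to be a large multiple of $R$, and note that $nR\ge\log n$. ∎

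**Lemma 2.** With probability at least $1-C/n$, the error $h^*=m-\tilde m$ belongs to $\mathcal D$.

*Proof.* Write $\eta^2=P_1h^{*2}$. Comparing (2) at $\tilde m$ and at $m$ gives
$$\hat P_1h^{*2}\le A_1\lambda\{\Omega(m)-\Omega(\tilde m)\}+2\sigma\Lambda_1\{\Omega(h^*)+\eta\}.$$
If $S$ is the active set, the triangle inequality and (7) give
$$\Omega(m)-\Omega(\tilde m)+\Omega(h^*)\le2\sum_{l\in S}\big(\|h_l^*\|_2+\lambda\|m_l\|_{C^\alpha}\big)\le2b\sqrt s\,\eta+2s\lambda .$$
On the event $\Lambda_1\le C\lambda$, and for large $A_1$, it follows that
$$\hat P_1h^{*2}+\tfrac12A_1\lambda\Omega(h^*)\le C\lambda(\sqrt s\,\eta+s\lambda).\tag{9}$$
Hence Lemma 1(c) applies to $h^*$. It gives $\eta^2\le C(\sqrt R\,\eta+R)$, so $\eta^2\le CR$. Substitution in (9) proves the claim for large $A_2$. ∎

**Proof of Theorem 1.** Let $E$ be the event of Lemma 1(c), with $A=A_2$, for both $Q=P_0$ and $Q=P_1$. It depends only on the covariates. On $E$, the set $\mathcal D$ is contained in the deterministic set
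$$\mathcal D^*=\{h\text{ additive}:\|h\|_\infty\le2,\ \Omega(h)\le A_2s\lambda,\ P_1h^2\le CR\}.$$
By (7) and $k\le s$, every $h\in\mathcal D^*$ has $\Omega(h)+|P_0h|+|P_1h|\le Cs\lambda$. Symmetrization and Lemma 1 therefore give, for $u\in L_2(P_1)$,
$$\mathbb E\sup_{\mathcal D^*}\{(\hat P_1-P_1)(uh)\}^2\le CLR^2P_1u^2,\qquad \mathbb E\sup_{\mathcal D^*}\{(\hat P_0-P_0)h\}^2\le CR^2.\tag{10}$$

On $E\cap\{h^*\in\mathcal D\}$, the function $h^*$ is feasible in (3) and (4), with or without the selection constraint. The error $\Delta=\hat m-m=\hat h-h^*$ satisfies $\Delta/2\in\mathcal D$. Consequently
$$P_1\Delta^2\le CR,\qquad P_0\Delta^2\le2\hat P_0\Delta^2+CR.\tag{11}$$

*Joint imputation.* We have $H(z)\le z^2$ and $H(x+y)\le2H(x)+2H(y)$, and also $z^2\le4H(z)$ for $|z|\le4$. The minimality of $\hat h$ gives
$$\hat P_0\Delta^2\le\frac{16}{n_0}\sum_jH\big(h^*(X_j)-\hat e_j\big)\le32\Phi(W)+\frac{32}{n_0}\sum_j\Big(\sum_iW_{ji}\varepsilon_i\Big)^2 .$$
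The matrix $W$ depends only on the covariates, so the last term has conditional mean at most $32\sigma^2\Phi(W)$. By (11), it suffices to bound $\mathbb E\{\Phi(W)1_E\}$.

We compare $W$ with $W^*_{ji}=K(X_j,X_i)/n_1$. The quadratic term of $\Phi(W^*)$ has mean $\|K\|^2/n_1\le CR$. Moreover,
$$h(X_j)-\sum_iW_{ji}^*h(X_i)=(h-Kh)(X_j)-(\hat P_1-P_1)\{K(X_j,\cdot)h\}.$$
By (10), applied conditionally on $X_j$, the second part contributes at most $CkLR^2$.

For the first part, $H$ is 2-Lipschitz and $H(0)=0$. Condition (A3), symmetrization and contraction give
$$\mathbb E\sup_{\mathcal D^*}\hat P_0H(h-Kh)\le CR+C\,\mathbb E\sup_{\mathcal D^*}\Big|\frac1{n_0}\sum_jg_j(h-Kh)(X_j)\Big|.$$
The contribution of $h$ to the last expectation is at most $CR$ by Lemma 1(b). By the Cauchy–Schwarz inequality, that of $Kh$ is at most
$$C\sqrt R\ \mathbb E\Big\|\frac1{n_0}\sum_jg_jK(X_j,\cdot)\Big\|_{L_2(P_1)}\le C\sqrt{Rk/n}\le CR.$$
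Thus $\mathbb E\{\Phi(W)1_E\}\le C(R+kLR^2)$.

*Marginal imputation.* Compare $w$ with $w_i^*=u_0(X_i)/n_1$. By (6) and (10),
$$\mathbb E\{\Phi^\circ(w)1_E\}\le C(k/n+kLR^2).$$
The minimality of $\hat h$ gives
$$(\hat P_0\Delta)^2\le4(\hat P_0h^*-\hat e)^2\le8\Phi^\circ(w)+8\Big(\sum_iw_i\varepsilon_i\Big)^2,$$
and the last term has conditional mean at most $8\sigma^2\Phi^\circ(w)$. By (A3°),
$$P_0\Delta^2\le bP_1\Delta^2+2(\hat P_0\Delta)^2+8\sup_{\mathcal D^*}\{(\hat P_0-P_0)h\}^2 .$$
Now (10) and (11) complete the proof. ∎

For the lower bounds, let $U$ be the uniform law on the cube. Fix a smooth $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$ and $\int\varphi^2=1$. For $\xi\in\{-1,1\}^J$, put
$$\psi_\xi(x)=\sum_{j=1}^J\xi_j\varphi(Jx-j+1).$$
Then $\int\psi_\xi\psi_{\xi'}=\xi\cdot\xi'/J$, $\|\psi_\xi\|_\infty\le C$ and $\|\psi_\xi\|_{C^\alpha}\le CJ^\alpha$. We use three choices of $(M,J,a)$, with $c$ small.

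| Choice | $M$ | $J$ | $a$ |
|---|---|---|---|
| I | $1$ | $\lceil(kn)^{1/(2\alpha+1)}\rceil$ | $c\min(J^{-\alpha},1/s)$ |
| II | $\lfloor p/s\rfloor$ | $\lceil(n^2/L)^{1/(4\alpha+1)}\rceil$ | $c\min(J^{-\alpha},1/s)$ |
| III | $\lfloor p/s\rfloor$ | $1$ | $c\min(\sqrt{L/n},1/s)$ |

In choice III we take $\varphi(x)=\sqrt{12}\,(x-1/2)$ instead.

**Lemma 3.** Draw $\theta=(l,\xi)$ uniformly, with $l$ in a set of $M$ coordinates, and put $\psi_\theta(x)=\psi_\xi(x_l)$. Let $\mathsf D$ consist of $n$ observations with $X_i\sim U$ and $Y_i=a\psi_\theta(X_i)+\varepsilon_i$. In each choice,
$$\kappa:=\mathbb E\big\|\mathbb E(\psi_\theta\mid\mathsf D)\big\|_{L_2(U)}^2\le\frac1{32k}.$$
In choices II and III, this remains true if $\psi_\theta$ inside the norm is replaced by any centered function $v_\theta$ of $x_l$ with norm at most 1. In these two choices, any possibly randomized rule $\hat S(\mathsf D)$ with $|\hat S|\le p^{1/4}$ also satisfies $\mathbb P(l\in\hat S)\le1/(2s)$.

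*Proof.* Write $I$ for mutual information. In choice I, Pinsker's inequality gives
$$\kappa=\frac1J\sum_j\mathbb E\{\mathbb E(\xi_j\mid\mathsf D)^2\}\le\frac2J\sum_jI(\xi_j;\mathsf D).$$
Conditioning on the other signs and comparing with the law in which $\xi_j=0$ shows that $I(\xi_j;\mathsf D)\le na^2/(2\sigma^2J)$. Hence $\kappa\le c^2/(\sigma^2k)$.

In choices II and III, let $\mathbb Q$ be the law of $\mathsf D$ when $a=0$, and let $\mathcal L_\theta$ be the likelihood ratio. For independent sign vectors $\xi,\xi'$, put
$$B=\mathbb E_{\xi,\xi'}\mathbb E_{\mathbb Q}\,\mathcal L_{l,\xi}\mathcal L_{l,\xi'}=\mathbb E_{\xi,\xi'}\Big(\int_0^1e^{a^2\psi_\xi\psi_{\xi'}/\sigma^2}\Big)^n .$$
In choice III, $\log B\le Cna^2$. In choice II, the integral is at most $1+a^2\xi\cdot\xi'/(\sigma^2J)+Ca^4$. Using $\cosh x\le e^{x^2/2}$ and $J\le n$, we get $\log B\le Cn^2a^4/J$. For small $c$, both choices give $B\le p^{1/12}$.

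Functions $v_\theta$ attached to different coordinates are orthogonal, and their posterior mean has norm at most 1. Therefore
$$\mathbb E\|\mathbb E(v_\theta\mid\mathsf D)\|^2\le\mathbb E\|\mathbb E(v_\theta\mid\mathsf D)\|=\mathbb E_{\mathbb Q}\|\mathbb E_\theta\mathcal L_\theta v_\theta\|\le(B/M)^{1/2}.$$
The Cauchy–Schwarz inequality also gives
$$\mathbb P(l\in\hat S)=\frac1M\sum_l\mathbb E_{\mathbb Q}\big[1\{l\in\hat S\}\,\mathbb E_\xi\mathcal L_{l,\xi}\big]\le(Bp^{1/4}/M)^{1/2}.$$
Since $M\ge p^{5/6}/2$, these bounds are $O(p^{-3/8})$ and $O(p^{-1/4})$. The claims follow from $k\le s\le p^{1/6}$. ∎

**Proof of Theorem 2.** Take $P_1=U$, response rate $1/2$, and disjoint groups $G_1,\dots,G_s$ of $M$ coordinates. In group $t$, draw $\theta_t=(l_t,\xi_t)$ independently as in Lemma 3. Set
$$m_\theta=a\sum_{t=1}^s\psi_{\theta_t}\in\mathcal F .$$
We give the estimator a sample $\mathsf D$ of $n$ complete cases, which can only help it. Let $\mathsf D_t$ be this sample after all components except the $t$th have been subtracted from the responses. Then $(\theta_t,\mathsf D_t)$ is the experiment of Lemma 3, and it is independent of the other parameters $\theta_{-t}$.

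We show that the average risk is at least $cksa^2$ in each choice.

*Step 1: bounded $k$.* Take $P_0=U$. Centered functions of different groups are orthogonal. Revealing $\theta_{-t}$ can only decrease the Bayes risk for the $t$th summand. Hence
$$\text{Bayes risk}\ \ge\ sa^2(1-\kappa)\ \ge\ sa^2/2.\tag{12}$$
This suffices for $k<k_0$, where $k_0$ is the constant chosen below.

*Step 2: the nonrespondents.* Let $k\ge k_0$ and $\delta^2=c_1k/s$, where $c_1\le1/8$ is small enough that $\delta\|\varphi\|_\infty\le1/2$. For $\zeta=\pm1$, let $P_0=P_{\theta,\zeta}$ have density
$$\prod_{t=1}^s\{1+\zeta\delta\psi_{\theta_t}(x)\}.\tag{13}$$
This is a product law with marginal densities in $[1/2,3/2]$. Its marginal $\chi^2$ divergences sum to $s\delta^2\le k-1$. The design therefore belongs to $\mathcal P_k^\circ$.

Let $X'\sim P_0$ be a test point, independent of $\mathsf D$ given $\theta$. Given $\theta$, the variable $\zeta m_\theta(X')$ has mean $sa\delta$ and variance at most $3sa^2/2$. With $k_0=48/c_1$, Chebyshev's inequality yields
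$$\mathbb P\{\zeta m_\theta(X')<sa\delta/2\}\le1/8.\tag{14}$$

*Step 3: the sign $\zeta$ cannot be recovered.* Let $\mathbb P_\zeta$ be the law of $(\mathsf D,X')$ after averaging over $\theta$. The law of $\mathsf D$ does not depend on $\zeta$. By the symmetry $\xi_t\mapsto-\xi_t$, neither does the law of $X'$. So the Kullback–Leibler divergence of $\mathbb P_\zeta$ from one common product law equals $I_\zeta(\mathsf D;X')$.

The pair $(\mathsf D_t,X'_{G_t})$ is independent of $\theta_{-t}$ and the other blocks of $X'$. The chain rule gives
$$I_\zeta(\mathsf D;X')\le\sum_tI_\zeta\big(\mathsf D,\theta_{-t},X'_{G_1},\dots,X'_{G_{t-1}};X'_{G_t}\big)=\sum_tI_\zeta(\mathsf D_t;X'_{G_t}).$$
Given $\mathsf D_t$, the density of $X'_{G_t}$ is $1+\zeta\delta\,\mathbb E(\psi_{\theta_t}\mid\mathsf D_t)$. Each summand is at most the expected $\chi^2$ divergence of this density from the uniform one, which is $\delta^2\kappa$. Thus
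$$I_\zeta(\mathsf D;X')\le s\delta^2\kappa\le1/32.$$
By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within $1/4$ in total variation.

For a uniform sign $\zeta$, every estimator therefore satisfies $\zeta\hat m(X')\le0$ with probability at least $3/8$. By (14), $|\hat m(X')-m_\theta(X')|\ge sa\delta/2$ with probability at least $1/4$. Since $P\ge P_0/2$, the average risk is at least $c_1ksa^2/32$. Taking the best of the three choices proves (i).

*Step 4: part (ii).* The active set is fixed in choice I, which proves the first claim.

In choice III, $m_\theta$ is linear. Replace each factor of (13) by $q_t=e^{\zeta\delta\psi_{\theta_t}}/\int e^{\delta\varphi}$. Then $\operatorname{logit}\pi=-\sum_t\log q_t$ is affine. For small $c_1$,
$$|q_t-1|\le\tfrac12,\qquad\|q_t-1\|_2\le2\delta,\qquad\zeta\textstyle\int q_t\psi_{\theta_t}\ge\delta/2 .$$
Steps 2 and 3 now apply with $v_{\theta_t}=(q_t-1)/(2\delta)$ in Lemma 3, the threshold $sa\delta/4$ in (14), and a larger $k_0$.

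*Step 5: part (iii).* For $k\ge k_0$, take $P_0=(P_{\theta,+}+P_{\theta,-})/2$. All its univariate margins are uniform, so they carry no information. The average risk equals the one bounded in Step 3.

It remains to check (A3). Put $u=\delta\sum_t\psi_{\theta_t}$ and $\omega=Uu^2=s\delta^2$. For additive $f$, conditioning on $\zeta$ gives
$$P_0f^2\le\tfrac32Uf^2+\{U(uf)\}^2 .$$
Let $K(x',x)=u(x')u(x)/\omega$. Then $f-Kf$ is the projection of $f$ orthogonal to $u$ in $L_2(U)$, so $P_0(f-Kf)^2\le\frac32Uf^2$. Also $\|K\|^2=P_0u^2/\omega\le\omega+3/2\le bk$.

*Step 6: part (iv).* Use choices II and III with $\zeta=1$. Apply Lemma 3 to each group, treating $\theta_{-t}$ as randomization. With probability at least $1/2$, the set $\hat S$ contains no $l_t$. On that event the selected covariates are independent of $m_\theta(X)$ under $P$, so the infimum equals $\mathrm{Var}_Pm_\theta$.

For $k\ge k_0$, this variance is at least the between-group variance $(sa\delta)^2/4$. For $k<k_0$ and $P_0=U$, it equals $sa^2$. Both are at least $cksa^2$. ∎

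**Proof of Theorem 3.** Condition (5) implies $s^2L\lambda^2\le c_0$, so $kLR\le1$ and $s\lambda\le1$. Theorem 1 gives $\mathcal R_{\rm full}\le\mathcal R_{\rm obs}\le CR$. The bound (12) holds when all $n$ responses are observed. Using it with $k=1$ in choices I and III gives $\mathcal R_{\rm full}\ge cR$.

The first term of $\tau^2$ is a weighted geometric mean of the two terms of $\lambda^2$. Hence $s\gamma\le Cs\lambda\le C$, and Theorem 2 gives $\mathcal R_{\rm cc}\ge cks\gamma^2$.

It remains to attain this rate from the complete cases. Take
$$J=\big\lceil\min\{(kn)^{1/(2\alpha+1)},(n^2/L)^{1/(4\alpha+1)}\}\big\rceil .$$
Let $V(S)$ be the space of additive functions of the coordinates in $S$ with components in $V_J$. Choose $\hat S$, of size exactly $s$, to minimize the complete-case residual sum of squares over $V(S)$. Clip the resulting fit to $[-1,1]$, which cannot increase its error.

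For $|S|\le2s$ and $f\in V(S)$, center the components under $P_1$. Conditions (A1) and (A2) then give $\|f\|_\infty^2\le CsJP_1f^2$. A $P_1$-orthonormal basis $(e_j)$ of $V(S)$ therefore satisfies
$$\sum_je_j(x)^2\le CsJ.\tag{15}$$
The matrix Chernoff bound [18] states that the empirical second-moment matrix of $N$ independent isotropic vectors in $\mathbb R^d$, of squared length at most $T$, has least eigenvalue below $1/2$ with probability at most $de^{-N/(8T)}$. By (5) and a union bound over at most $p^{2s}$ sets, with probability at least $1-1/n$,
$$P_1f^2\le2\hat P_1f^2\qquad\text{for all }f\in V(S),\ |S|\le2s.\tag{16}$$

Condition on covariates satisfying (16). The least squares projection matrices $\mathbf T_S$, $|S|=s$, then have a common rank $d\le CsJ$. Let $\mathbf m=(m(X_i))_{i\in I_1}$ and $\mathbf v_S=(\mathbf I-\mathbf T_S)\mathbf m$. Let $S_0$ be a set of size $s$ containing the active set. By the definition of $\hat S$,
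$$|\mathbf v_{\hat S}|^2\le|\mathbf v_{S_0}|^2-2\langle\varepsilon,\mathbf v_{\hat S}-\mathbf v_{S_0}\rangle+\varepsilon^\top(\mathbf T_{\hat S}-\mathbf T_{S_0})\varepsilon .$$
Gaussian and chi-square tail bounds over at most $p^s$ sets give
$$\mathbb E\max_{S:\,\mathbf v_S\ne0}\frac{\langle\varepsilon,\mathbf v_S\rangle^2}{|\mathbf v_S|^2}\le CsL,\qquad \mathbb E\max_S|\varepsilon^\top\mathbf T_S\varepsilon-\sigma^2d|\le C(\sqrt{dsL}+sL).$$
The terms $\sigma^2d$ cancel because the ranks agree. Consequently
$$\mathbb E|\mathbf v_{\hat S}|^2\le C\big(|\mathbf v_{S_0}|^2+s\sqrt{JL}+sL\big).\tag{17}$$

Project each component of $m$ onto $V_J$, and adjust the intercept so that the result $m_J$ satisfies $P_1m_J=P_1m$. By (A2), $P_1(m-m_J)^2\le CsJ^{-2\alpha}$. Also $|\mathbf v_{S_0}|^2\le n_1\hat P_1(m-m_J)^2$.

Let $f_S$ and $z_S$ be the least squares fits in $V(S)$ to $\mathbf m$ and to $\varepsilon$. By (16),
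$$P_1(f_{\hat S}-m_J)^2\le4|\mathbf v_{\hat S}|^2/n_1+4\hat P_1(m-m_J)^2.$$
Combine this with (17) and (7), and integrate over the event (16). The contribution of $f_{\hat S}-m$ to the risk is at most
$$Cks\{J^{-2\alpha}+(\sqrt{JL}+L)/n\}.$$

The coefficients of $z_S$ in the basis $(e_j)$ are Gaussian with covariance at most $2\sigma^2\mathbf I/n_1$. The Gram matrix of this basis under $P$ has trace at most $CsJ$ by (15), and norm at most $Ck$ by (7). Hence (8) gives
$$\mathbb E\max_SPz_S^2\le C(sJ+ksL)/n .$$

Our choice of $J$ satisfies $J^{-2\alpha}\le\gamma^2$, $\sqrt{JL}/n\le C\tau^2$ and $J/n\le Ck\gamma^2$. The total risk is therefore at most $Cks\gamma^2$. ∎
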